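\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\gs}{\mathbf{g}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}

\title{How Much Bending Holds a Posture?\\ A Sharp Threshold for Geometric Fabrics\\ on Small Cycles of Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric fabrics resolve the redundancy of an arm with a bending force that scales quadratically with velocity and does no work. Their theory describes a single reach. We ask whether bending can keep the arm near a set of ready postures over indefinitely many reaches. We work away from singularities, with a goal-independent Finsler energy and an attractor whose minimum is nondegenerate and isotropic. For a damping matrix that depends only on position, we find the exact threshold on the bending gain for holding a posture set against all small cycles of $k$ rest-to-rest reaches. Unless a Lie bracket condition holds on the boundary of the set, the threshold grows like $\cot(\pi/k)$, and no single geometry works for all cycle lengths. For a classical energy with proportional damping, the threshold is given by the top eigenvalue of an explicit Hermitian matrix. We also show how to escape this bound. When damping is proportional to momentum, an arbitrarily small irreversible change to a classical energy holds the set against all small goal motions, whatever the geometry.
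\end{abstract}

\section{Introduction}

Optimization fabrics, introduced by Ratliff, Van Wyk, Xie, Li and Rana \cite{fabrics}, divide a behavior into a potential, which states the goal, and a fabric, which governs how the goal is approached. In a \emph{geometric} fabric the designer's preferences enter through a zero work \emph{bending} force, homogeneous of degree 2 (HD2) in velocity. This force vanishes at rest, so it cannot displace the goal.

Redundancy resolution is a leading application. In the planar experiment of \cite{fabrics}, an arm visiting a sequence of goals folds up on itself, and an added posture geometry keeps it in a ready configuration. The convergence theorems do not cover this effect, since every posture with the hand at the goal minimizes the potential. This paper determines how far the observation can be turned into a guarantee.

The difficulty comes from a competition between two second-order effects. Let the hand visit the corners of a small polygon and stop at each. The posture drifts in proportion to the enclosed area, while bending corrects it in proportion to the sum of the \emph{squared} side lengths. Adding corners reduces the correction and leaves the area almost unchanged. Shrinking the polygon does not help, because both effects scale alike.

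We consider nonsingular configurations, a goal-independent energy and damper, and a smooth attractor with an isotropic nondegenerate minimum. In this setting we prove the following.
\begin{enumerate}
\item For any Finsler energy and any position-dependent damping matrix, we give the exact threshold on the gain for holding a compact posture set against small cycles of $k$ goals (Theorem~\ref{thm:threshold}). It grows linearly in $k$ unless a bracket form $\Omega$ vanishes on the boundary of the set. One geometry serves all $k$ if and only if it does vanish there (Corollary~\ref{cor:growth}).
\item For a classical energy with proportional damping, the threshold has a closed form. The simplest design rule of \cite{fabrics}, a vector field times squared speed, is then optimal among all geometries (Theorem~\ref{thm:classical}).
\item When damping is proportional to momentum, an irreversible energy can hold the set against all small goal motions, with any geometry (Theorem~\ref{thm:sign}, Corollary~\ref{cor:wind}). With a matching geometry, the goal motions need not be small (Proposition~\ref{prop:global}).
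\end{enumerate}
Section~\ref{sec:arm} gives numbers for a planar arm with three unit links, Euclidean energy and critical damping. For every geometry whose joint-space paths have curvature below $4$, a small hexagon of goals takes the elbow from a right angle to nearly fully folded.

These results do not contradict the experiment of \cite{fabrics}, which involves only a few reaches. We also do not model goal-dependent priority metrics or the full speed regulator of that work.

\subsection{Related work: Repeatability of redundant arms}

Later work on fabrics developed design tools \cite{xie}, constraints \cite{vanwyk} and more general forcing policies \cite{medium}. Its convergence results concern a fixed task. To our knowledge, no bound was known on the bending needed to retain a posture over a sequence of tasks.

Drift under first-order control is classical. Klein and Huang \cite{klein} observed it for the pseudoinverse. Shamir and Yomdin \cite{shamir} characterized repeatable inverses by a Lie bracket condition, and Roberts and Maciejewski \cite{roberts} showed that surfaces of repeatable motion are rare. Our $\Omega$ is one component of the Shamir--Yomdin bracket. De Luca, Oriolo and Mattone used such brackets to steer a posture through hand velocities or forces \cite{deluca97,deluca98}. Drift can also be countered by null space feedback \cite{deluca92}, which, unlike a fabric, may move the joints while the hand is at its goal. Our contribution is the exact balance between the bracket and the best possible HD2 correction.

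Several ingredients are borrowed. That a damper defines a connection governing net displacement is known from geometric mechanics \cite{kelly}. Convergence of a single reach under a task spring and joint damping was studied in \cite{arimoto}. Lemma~\ref{lem:polygon} is a matrix form of the polygonal isoperimetric inequality \cite{fan}. The energies we construct are those of Zermelo navigation \cite{bao}, and direction-dependent joint weights go back to Chan and Dubey \cite{chan}.

\section{Reaches and posture sets}

Let $\Q\subset\R^n$ be open and let $\phi:\Q\to\R^m$ be a smooth hand map whose Jacobian $J$ has rank $m<n$. Fix a smooth Riemannian metric $G(q)$. We write $\|v\|^2=v^TGv$ and $\|p\|_*^2=p^TG^{-1}p$, and use $|\cdot|$ for Euclidean and operator norms. Positive constants $c,C$ may change from line to line.

\begin{definition}[Energy and bending]
An \emph{energy} $L(q,v)$ is positively HD2 and strongly convex in $v$, locally uniformly in $q$, and has a locally Lipschitz gradient. It is \emph{reversible} if $L(q,-v)=L(q,v)$. A \emph{bending} $b(q,v)$ is a locally Lipschitz force, positively HD2 in $v$, with $v^Tb=0$. Its \emph{gain} on a set is the supremum of $\|b\|_*/\|v\|^2$ over $q$ in that set and $v\ne0$.
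\end{definition}

This regularity admits velocity-gated energies. Energizing an HD2 geometry adds a zero work HD2 force to the Euler--Lagrange equations of $L$ \cite{fabrics}, so we describe a geometry by its bending. If $L=\frac12\|v\|^2$, the gain is the largest geodesic curvature of the geometry's paths.

Let $p=\partial_vL$ and let $K(q,p)$ be the Legendre transform of $L$, which has the same regularity. The fabric forced toward a goal $g$ is
\begin{equation}\label{eq:fabric}
\begin{aligned}
\dot q&=v=\partial_pK,\\
\dot p&=-\partial_qK+b-J^T\partial U\big(\phi(q)-g\big)-\beta D.
\end{aligned}
\end{equation}
Here $\beta>0$, and $U$ is smooth with $\partial U(0)=0$ and $\partial^2U(0)=\gamma I$, $\gamma>0$. We consider \emph{matrix damping}, $D=Gv$, and \emph{scalar damping}, $D=p$. The first is a damper of the kind used in the convergence theory of \cite{fabrics}. The second is the deceleration $-\beta v$ that underlies its speed control. They agree when $L=\frac12\|v\|^2$.

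A \emph{reach} starts at rest, keeps $g$ constant, and ends at the limit of $q(t)$. Short reaches converge exponentially to a posture with $\phi=g$ (Lemma~\ref{lem:reach}).

Fix a hand position $x_0$ and a smooth posture cost $\chi$, and put
\[
\Ps=\{\phi=x_0,\ \chi\le0\},\qquad \partial\Ps=\Ps\cap\{\chi=0\}.
\]
We assume that $\Ps$ is compact, that $\partial\Ps$ is nonempty, and that $d\chi|_{\ker J}\neq0$ on $\partial\Ps$. A closed arc of self-motions around a ready posture is an example.

\begin{definition}[Holding]
The fabric \emph{holds $\Ps$ against $k$-cycles} if for each neighborhood $V$ of $\Ps$ there is an $\epsilon>0$ with the following property. From rest in $\Ps$, successive reaches to any $k$-periodic sequence of goals within $\epsilon$ of $x_0$ stay in $V$ forever. It \emph{holds $\Ps$ against signals} if the same is true for motions driven by piecewise continuous goals $g(t)$ within $\epsilon$ of $x_0$.
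\end{definition}

This asks little of the fabric, since $\epsilon$ may be chosen after the fabric and $k$. For the proofs, fix a compact neighborhood $\Q_0$ of $\Ps$ and let
\[
\Ps_a=\{q\in\Q_0:|\phi(q)-x_0|\le a,\ \chi(q)\le a\}.
\]
As $a\downarrow0$, the set $\Ps_a$ shrinks to $\Ps$, and its \emph{collar} $\Ps_a\cap\{\chi\ge-a\}$ shrinks to $\partial\Ps$.

\section{The bending needed to hold a posture}\label{sec:main}

This section assumes matrix damping and $k\ge2$. We compute the drift over one cycle, optimize it over bendings, and then specialize to classical energies.

\subsection{Drift over one cycle}

Let $\Sigma=G^{-1}J^T(JG^{-1}J^T)^{-1}$ be the pseudoinverse weighted by the damper. Where $d\chi|_{\ker J}\ne0$, write the $G$-orthogonal projection of $\operatorname{grad}\chi$ onto $\ker J$ as $\nu N$, with $\nu>0$ and $\|N\|=1$. Thus $N$ is the self-motion that worsens the posture fastest. Put $\omega(v)=N^TGv$ and define a skew $m\times m$ matrix $\Omega$ by
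\[
u^T\Omega u'=-d\omega(\Sigma u,\Sigma u')=\omega\big([\Sigma u,\Sigma u']\big).
\]
It depends on neither the energy nor the bending.

The \emph{frozen reach} at $\bar q$ with step $\delta\in\R^m$ is the solution of
\begin{equation}\label{eq:frozen}
\begin{aligned}
\dot y_\delta&=v_\delta=\partial_pK(\bar q,p_\delta),\\
\dot p_\delta&=-\gamma J^T(Jy_\delta-\delta)-\beta Gv_\delta,
\end{aligned}
\end{equation}
with $y_\delta(0)=p_\delta(0)=0$ and all coefficients evaluated at $\bar q$. Write $v^\perp=v-\omega(v)N$ and
\[
S(q,p)=p^T(\partial_qN)v-N^T\partial_qK.
\]
Again evaluating coefficients at $\bar q$, set
\begin{align*}
\tau(\delta)&=\int_0^\infty\Big[\frac1\beta S(\bar q,p_\delta)-\frac12d\omega(y_\delta,v_\delta)\Big]dt,\\
\theta(\delta)&=\frac1\beta\int_0^\infty\|v_\delta\|\,\|v_\delta^\perp\|\,dt.
\end{align*}
We will see that $\tau$ is the drift due to the transient, and that $\theta$ is the largest correction available per unit of gain.

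Frozen reaches decay exponentially (Lemma~\ref{lem:stable}), so $\tau$ and $\theta$ are continuous in $(\bar q,\delta)$. Both are HD2 in $\delta$. For $\delta\ne0$ we have $\theta>0$, because $Jv_\delta$ is not identically zero. Energy balance in \eqref{eq:frozen} gives
\begin{equation}\label{eq:balance}
\theta(\delta)\le\frac1\beta\int_0^\infty\|v_\delta\|^2dt=\frac{\gamma}{2\beta^2}|\delta|^2.
\end{equation}

A \emph{$k$-gon} is a list $\gs=(g_0,\dots,g_k)$ with $g_k=g_0$. Its steps are $\delta_j=g_j-g_{j-1}$ and its size is $\rho=(\sum_{j=1}^k|\delta_j|^2)^{1/2}$. Define
\begin{align*}
A_{\bar q}(\gs)&=\tfrac12\textstyle\sum_jg_j^T\Omega\delta_j,\\
F_{\bar q}(\gs)&=A_{\bar q}(\gs)+\textstyle\sum_j\tau(\delta_j),\qquad
\Theta_{\bar q}(\gs)=\sum_j\theta(\delta_j).
\end{align*}
All three are unchanged by translating $\gs$.

\begin{lemma}[Drift]\label{lem:drift}
Fix $k$, a bending, and a compact set on which $N$ is defined. Start at rest at a point $\bar q$ of this set and make the $k$ reaches of a $k$-gon with $g_0=\phi(\bar q)$. Uniformly as $\rho\to0$, the path has length $O(\rho)$, its net displacement is $\Delta q=O(\rho^2)$, and
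\begin{equation}\label{eq:drift}
\frac{\Delta\chi}{\nu}=F_{\bar q}(\gs)+\frac1\beta\sum_j\int_0^\infty\! N^Tb(\bar q,v_{\delta_j})\,dt+o(\rho^2).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reach}, reach $j$ has length $O(\rho)$ and displacement $\Sigma(\bar q)\delta_j+O(\rho^2)$. The steps sum to zero, so $\Delta q=O(\rho^2)$. The hand returns exactly, so $J\Delta q=O(\rho^4)$. Since $d\chi-\nu\omega$ vanishes on $\ker J$,
\begin{equation}\label{eq:chi}
\Delta\chi=\nu\,\omega_{\bar q}(\Delta q)+O(\rho^4).
\end{equation}

We compute the integral of $\omega$ along the path in two ways. First, $JN=0$ and \eqref{eq:fabric} give the exact identity
\[
\frac{d}{dt}(N^Tp)=S+N^Tb-\beta\,\omega(v).
\]
Each reach begins and ends with $p=0$. Lemma~\ref{lem:reach}(c) therefore yields
\[
\int\omega=\frac1\beta\sum_j\int_0^\infty\!\big[S(\bar q,p_{\delta_j})+N^Tb(\bar q,v_{\delta_j})\big]dt+o(\rho^2).
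\]

Second, expand the coefficients of $\omega$ to first order in $Y=q(t)-\bar q$. The symmetric part of their derivative is exact and contributes $O(|\Delta q|^2)$. Hence
\[
\int\omega=\omega_{\bar q}(\Delta q)+\frac12\int d\omega_{\bar q}(Y,\dot Y)\,dt+O(\rho^3).
\]
On reach $j$, Lemma~\ref{lem:reach} gives $Y=\Sigma(g_{j-1}-g_0)+y_{\delta_j}+o(\rho)$ uniformly, and $\dot Y=v_{\delta_j}+o(\rho)$ in $L^1$. The middle term on the right is therefore
\[
-A_{\bar q}(\gs)+\frac12\sum_j\int_0^\infty d\omega_{\bar q}(y_{\delta_j},v_{\delta_j})\,dt+o(\rho^2).
\]
Equating the two expressions for $\int\omega$ and using \eqref{eq:chi} proves \eqref{eq:drift}.
\end{proof}

\subsection{The threshold}

Define
\[
\kappa_k=\max_{q\in\partial\Ps}\ \max_{\gs:\,\rho=1}\ \frac{F_q(\gs)}{\Theta_q(\gs)}.
\]
Up to translation the $k$-gons of size one form a compact set, so the maximum is attained.

\begin{theorem}[Exact threshold]\label{thm:threshold}
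Take any energy, with matrix damping.
\begin{enumerate}
\item No bending whose gain on $\partial\Ps$ is less than $\kappa_k$ holds $\Ps$ against $k$-cycles.
\item If $\kappa>\kappa_k$ and $\kappa\ge0$, some bending of gain at most $\kappa$ on $\Q$ holds $\Ps$ against $k$-cycles.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let the gain be $\kappa<\kappa_k$. Since $v^Tb=0$, we may replace $N$ in $N^Tb$ by $N-\omega(v)v/\|v\|^2$, whose norm is $\|v^\perp\|/\|v\|$. Thus, wherever the gain is at most $\kappa$,
\begin{equation}\label{eq:best}
N^Tb\ge-\kappa\|v\|\,\|v^\perp\|.
\end{equation}
Take $q^*$ and $\gs$ attaining $\kappa_k$. There the leading term of \eqref{eq:drift} is at least $F-\kappa\Theta>0$. By continuity it stays positive on a closed ball of some radius $r$ about $q^*$.

Scale $\gs$ to a small size $\rho$, translate it so that $g_0=x_0$, and repeat it from $q^*$. Each cycle starting in the ball raises $\chi$ by at least $c\rho^2$ and moves $q$ by at most $C\rho^2$. The first $\lfloor r/(C\rho^2)\rfloor$ cycles thus start in the ball, and they raise $\chi$ above $cr/(2C)$. This level does not depend on $\rho$, so $\Ps$ is not held.

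(2) Let $\zeta:\Q\to[0,1]$ be a smooth cutoff, equal to one near $\partial\Ps$ and supported where $N$ is defined. For $\eta>0$ put
\begin{equation}\label{eq:bending}
b=-\kappa\zeta\,\frac{\|v\|\,G\big(\|v\|^2N-\omega(v)v\big)}{\max\{\|v^\perp\|,\ \eta\|v\|\}},
\end{equation}
with $b=0$ at $v=0$. The vector in parentheses is $G$-orthogonal to $v$ and has norm $\|v\|\|v^\perp\|$. So $b$ is a bending of gain at most $\kappa$. Where $\zeta=1$,
\[
N^Tb\le-\kappa\|v\|\|v^\perp\|+\kappa\eta\|v\|^2.
\]
By \eqref{eq:balance}, the leading term of \eqref{eq:drift} on $\partial\Ps$ is at most
\begin{equation}\label{eq:margin}
-(\kappa-\kappa_k)\Theta+\frac{\kappa\eta\gamma}{2\beta^2}\rho^2 .
\end{equation}
For small $\eta$ this is at most $-c\rho^2$ for all $k$-gons. By compactness there is a neighborhood of $\partial\Ps$ from which no sufficiently small cycle increases $\chi$.

Given $V$, choose $a$ so that this neighborhood contains the collar of $\Ps_a$ and $\Ps_{2a}\subset V\cap\operatorname{int}\Q_0$. Let $\epsilon$ be small. The first reach stays in $\Ps_a$. Any later cycle starting in $\Ps_a$ has length $O(\epsilon)$ and stays in $\Ps_{2a}$. It also ends in $\Ps_a$: either it starts with $\chi<-a$, or it starts in the collar and does not increase $\chi$. Induction completes the proof.
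\end{proof}

\begin{remark}
Part (1) persists if the bending depends on the current goal, provided its gain near $\partial\Ps$ is at most some fixed $\kappa<\kappa_k$. One applies \eqref{eq:best} along the true path before freezing the integral. The estimates in the appendix use only $v^Tb=0$ and $b=O(|v|^2)$.
\end{remark}

\begin{corollary}[Linear growth]\label{cor:growth}
Take any energy, with matrix damping, and let $\Omega_*=\max_{\partial\Ps}|\Omega|$. There are constants $c_1\ge0$ and $c_2>0$, independent of $k$, such that
\[
\frac{\beta^2\Omega_*}{2\gamma}\cot\frac\pi k-c_1\le\kappa_k\le\frac{\Omega_*}{4c_2}\cot\frac\pi k+c_1 .
\]
A single bending can hold $\Ps$ against $k$-cycles for every $k$ if and only if $\Omega_*=0$.
\end{corollary}
\begin{proof}
Choose the constants so that $|\tau|\le c_1\theta$ and $\theta\ge c_2|\delta|^2$ on $\partial\Ps$. Then $|F/\Theta-A/\Theta|\le c_1$. By Lemma~\ref{lem:polygon} with $T=0$, the maximum of $A/\rho^2$ is $\frac14|\Omega|\cot(\pi/k)$. With \eqref{eq:balance} this gives both bounds.

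Every bending has finite gain on the compact set $\partial\Ps$. If $\Omega_*>0$, it therefore fails for all large $k$. If $\Omega_*=0$, use \eqref{eq:bending} with $\kappa=c_1+1$ and $\kappa\eta\gamma<2\beta^2c_2$. Then \eqref{eq:margin} is at most $-c\rho^2$ for every $k$.
\end{proof}

The coefficient in the lower bound does not involve the energy. Under matrix damping, neither the priority metric nor the geometry can remove the obstruction.

\subsection{Classical energies and the cotangent law}

Let $L=\frac12\|v\|^2$. Then $S(q,Gv)=v^TG\nabla_vN$, where $\nabla$ is the Levi-Civita connection of $G$. At a given $q$, choose orthonormal hand coordinates in which $\gamma JG^{-1}J^T=\operatorname{diag}(h_1,\dots,h_m)$. Let $(S_{ij})$ be the symmetric matrix of the quadratic form $u\mapsto S(q,G\Sigma u)$, and define a symmetric matrix $T$ by
\begin{equation}\label{eq:T}
T_{ij}=\frac{2h_ih_jS_{ij}+\frac14(h_i-h_j)(h_i+h_j+2\beta^2)\Omega_{ij}}{2\beta^2(h_i+h_j)+(h_i-h_j)^2}.
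\end{equation}

\begin{theorem}[Cotangent law]\label{thm:classical}
For $L=\frac12\|v\|^2$ and $D=Gv$, the threshold on the geodesic curvature of the geometry is
\[
\kappa_k=\frac{2\beta^2}{\gamma}\max_{\partial\Ps}\ \lambda_{\max}\Big(T+\frac{\ii}{4}\cot\frac\pi k\ \Omega\Big).
\]
For every $\kappa>\kappa_k$ with $\kappa\ge0$, the energization of the geometry $\nabla_vv=-\kappa\zeta\|v\|^2N$ has gain at most $\kappa$ and holds $\Ps$ against $k$-cycles.
\end{theorem}
\begin{proof}
The frozen reach is $y_\delta=\Sigma(I-E)\delta$, where $E=\operatorname{diag}(E_i)$ and
\[
\ddot E_i+\beta\dot E_i+h_iE_i=0,\quad E_i(0)=1,\quad\dot E_i(0)=0.
\]
Hence $\omega(v_\delta)=0$, and equality holds in \eqref{eq:balance}.

Put $X_{ij}=\int E_i\dot E_j$, $R_{ij}=\int\dot E_i\dot E_j$ and $Z_{ij}=\int E_iE_j$, with integrals over $[0,\infty)$. Since $\delta^T\Omega\delta=0$,
\[
\tau(\delta)=\sum_{i,j}\delta_i\delta_j\Big[\frac{S_{ij}R_{ij}}\beta+\frac12\Omega_{ij}\Big(X_{ij}+\frac12\Big)\Big].
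\]
Integrating the derivatives of $E_iE_j$, $E_i\dot E_j$ and $\dot E_i\dot E_j$ gives
\begin{gather*}
X_{ij}+X_{ji}=-1,\qquad R_{ij}=\beta X_{ij}+h_jZ_{ij},\\
2\beta R_{ij}=-h_iX_{ij}-h_jX_{ji}.
\end{gather*}
The matrices $R$ and $Z$ are symmetric. With $d_{ij}$ the denominator in \eqref{eq:T}, solving these equations gives
\[
R_{ij}=\frac{2\beta h_ih_j}{d_{ij}},\quad
X_{ij}+\frac12=\frac{(h_i-h_j)(h_i+h_j+2\beta^2)}{2d_{ij}}.
\]
So $\tau(\delta)=\delta^TT\delta$, and Lemma~\ref{lem:polygon} gives the formula for $\kappa_k$.

Energizing the stated geometry gives the bending $b=-\kappa\zeta G(\|v\|^2N-\omega(v)v)$. On frozen reaches at $\partial\Ps$ it attains equality in \eqref{eq:best}. The proof of Theorem~\ref{thm:threshold}(2) then applies without the term in $\eta$.
\end{proof}

The columns of $\Sigma$ in these coordinates are $G$-orthogonal, with squared norms $\gamma/h_i$. Also $N^TG\nabla_NN=0$. When $n=m+1$, Equation~\eqref{eq:T} therefore gives
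\begin{equation}\label{eq:trace}
\tr T=\sum_i\frac{h_iS_{ii}}{2\beta^2}=\frac{\gamma}{2\beta^2}\dv N.
\end{equation}

\section{Posture control via irreversible energies}

We now assume scalar damping, $D=p$, so that $G$ is only a reference metric. In this case the energy can act on the posture at \emph{first} order in the step size.

Let $\sigma_q(u)$ minimize $L(q,v)$ subject to $Jv=u$. Its momentum is $J^T\lambda_q(u)$, where $\lambda_q$ inverts the strongly monotone map $\lambda\mapsto J\partial_pK(q,J^T\lambda)$. Both $\sigma$ and $\lambda$ are locally Lipschitz, and positively homogeneous of degree one in $u$. Define
\[
\mu(q)=\min_{\ell\in\R^m}\ \max_{|u|=1}\ \big[d\chi(\sigma_q(u))-\ell^Tu\big].
\]
For a classical energy $\sigma_q$ is linear and $\mu=0$. For a reversible energy $\sigma_q$ is odd and $\mu\ge0$. Below, $\Pi(q)$ is the Euclidean projector onto $\range J^T$.

\begin{theorem}[Sign criterion]\label{thm:sign}
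Take any energy and any bending, with scalar damping.
\begin{enumerate}
\item If $\mu<0$ on $\partial\Ps$, the fabric holds $\Ps$ against signals, and against $k$-cycles with $\epsilon$ independent of $k$.
\item If $\mu>0$ at a point of $\partial\Ps$, the fabric does not hold $\Ps$ against signals.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Negativity of the inner maximum is an open condition in $q$ and a convex condition in $\ell$. A partition of unity gives a smooth $\ell(q)$ that satisfies it on $\partial\Ps$. Put $\tilde\chi=\chi-\ell^T(\phi-x_0)$. On a neighborhood of $\partial\Ps$ we then have $d\tilde\chi(\partial_pK)\le-c|p|$ for all $p\in\range J^T$.

Let $z=(I-\Pi)p$. On that neighborhood,
\[
\frac{d}{dt}\tilde\chi\le-c|p|+C|z|,\qquad\dot z=-\beta z+O(|p|^2).
\]
Hence $\Phi=\tilde\chi+(C/\beta)|z|$ is nonincreasing there while $|p|$ is small.

Given $V$, choose $a$ with $\Ps_a\subset V\cap\operatorname{int}\Q_0$ and with the collar of $\Ps_a$ inside that neighborhood. While $q\in\Q_0$, Lemma~\ref{lem:stable} gives $|\phi-x_0|+|p|=O(\epsilon)$. To leave $\Ps_a$, the motion must therefore cross the collar from $\chi=0$ to $\chi=a$. This is impossible for small $\epsilon$, because $\Phi=\chi+O(\epsilon)$ there. The same bounds hold on each of a sequence of reaches, and $\Phi$ is continuous from one reach to the next.

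(2) Let $\mu(q^*)>0$. Apply the minimax theorem to the convex hull of $\{(u,d\chi(\sigma_{q^*}(u))):|u|=1\}$. It gives finitely many $u_j$ with $\sum u_j=0$ and $\sum d\chi(\sigma_{q^*}(u_j))>0$.

Follow the vector fields $\sigma_q(u_j)$ in turn, each for time $\rho$. Near $q^*$ this returns the hand exactly, moves $q$ by $O(\rho)$, and raises $\chi$ by at least $c\rho$. As in Theorem~\ref{thm:threshold}(1), finitely many repetitions raise $\chi$ to a positive level independent of $\rho$. The hand stays within $O(\rho)$ of $x_0$.

It remains to make the fabric follow this path. Fix $\rho$ and let $\eta\to0$. Spend time $\rho/\eta$ on each segment, choosing $g(t)$ so that
\[
-\partial U(\phi(q)-g)=\eta\beta\lambda_q(u_j).
\]
By the inverse function theorem this is possible with $g=\phi(q)+O(\eta)$. Then $p=O(\eta)$, and $w=p-\eta J^T\lambda_q(u_j)$ satisfies $\dot w=-\beta w+O(\eta^2)$ almost everywhere. Hence $\int|w|\,dt=O(\eta)$ on each segment. Since $\dot q=\eta\sigma_q(u_j)+O(|w|)$, Gronwall's inequality shows that the motion stays within $O(\eta)$ of the path. The resulting $g(t)$ is the required signal.
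\end{proof}

For a smooth vector field $W$ with $\|W\|<1$, the function
\begin{equation}\label{eq:wind}
K=\tfrac12\big(\|p\|_*+W^Tp\big)^2
\end{equation}
is the Legendre transform of a strongly convex Finsler energy of Randers type \cite{bao}. It reduces to the classical energy when $W=0$.

\begin{corollary}[Slight irreversibility suffices]\label{cor:wind}
Take $W=-\alpha\zeta N$ in \eqref{eq:wind}, with any $0<\alpha<1$. With scalar damping and any bending, the fabric holds $\Ps$ against signals and against cycles of every length.
\end{corollary}
\begin{proof}
For $p\in\range J^T$ we have $W^Tp=0$, so $\partial_pK=G^{-1}p+\|p\|_*W$. On $\partial\Ps$ this gives $\sigma(u)=\Sigma u-\alpha\|\Sigma u\|N$. Choosing $\ell^Tu=d\chi(\Sigma u)$ shows that $\mu<0$.
\end{proof}

Not every irreversible energy works. Gated joint limit terms like those of \cite{fabrics,xie} lead to energies of the form
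\begin{equation}\label{eq:gated}
L=\bar L(q,Jv)+\tfrac12\textstyle\sum_im_i^{\pm}(q)\,v_i^2,
\end{equation}
where the sign is that of $v_i$ and the weights are smooth and positive.

\begin{corollary}[Joint gates do not suffice]
Take an energy \eqref{eq:gated} with scalar damping and $n=m+1\ge3$. Suppose that at $q^*$ the null vector of $J$ has no zero entry, and that $m_l^+\ne m_l^-$ for some $l$. Then no bending holds a sufficiently short self-motion arc around $q^*$ against signals.
\end{corollary}
\begin{proof}
At an end of the arc, let $m_i^{\rm out}$ be the weight selected by the sign of $N_i$, let $m_i^{\rm in}$ be the other, and put $r_i=m_i^{\rm out}/m_i^{\rm in}$. The image of $\sigma$ is $\{v:\sum N_im_i^\pm v_i=0\}$. For $i\ne j$ it contains
\[
\frac{e_i}{N_im_i^{\rm out}}-\frac{e_j}{N_jm_j^{\rm in}}.
\]
If $\mu\le0$, some covector $\xi=d\chi-\ell^TJ$ is nonpositive on this image. With $t_i=\xi_i/N_i$, this gives $t_i/m_i^{\rm out}\le t_j/m_j^{\rm in}$ for $i\ne j$. As $\sum t_iN_i^2=\nu>0$, some $t_i$ is positive, and hence all are. Multiplying the inequalities for $(i,j)$ and $(j,i)$ gives $r_ir_j\ge1$.

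At $q^*$ some product $r_ir_j$ with $i\ne j$ differs from one. Otherwise $n\ge3$ would force every $r_i=1$. Reversing $N$ inverts that product, so it is below one at one end of any short arc. There $\mu>0$, and Theorem~\ref{thm:sign}(2) applies.
\end{proof}

A matching geometry removes the restriction to small goal motions.

\begin{proposition}[Holding for all goals]\label{prop:global}
Suppose $d\chi|_{\ker J}\ne0$ on all of $\{\chi=0\}$. There are a goal-independent energy and bending with the following property under scalar damping. For every goal signal, a motion starting at rest in $\{\chi\le0\}$ stays in that set for as long as it remains in $\Q$.
\end{proposition}
\begin{proof}
Near $\{\chi=0\}$ let $X$ be the unit gradient of $\chi$, and let $X^H$ be its $G$-orthogonal projection onto $\range\Sigma$. Then $\|X^H\|<1$. Use \eqref{eq:wind} with a field $W$ that equals $-\big((1+\|X^H\|^2)/2\big)^{1/2}X$ near $\{\chi=0\}$. There, for nonzero $p\in\range J^T$, we have $v=\sqrt{2K}\,(G^{-1}p/\|p\|_*+W)$, so
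\[
X^TGv\le\sqrt{2K}\,\big(\|X^H\|-\|W\|\big)\le0.
\]
It therefore suffices to keep $p$ in $\range J^T$.

With $\dot\Pi=(\partial_q\Pi)v$, take
\[
b=\partial_qK+\dot\Pi p+\alpha p,\qquad
\alpha=-\frac{v^T(\partial_qK+\dot\Pi p)}{2K},
\]
both extended by zero at rest. This is a bending because $v^Tp=2K$. Using $\Pi\dot\Pi\Pi=0$, we find that $z=(I-\Pi)p$ satisfies $\dot z=-\Pi\dot\Pi z+(\alpha-\beta)z$. Since $z(0)=0$, it vanishes identically.
\end{proof}

\section{A worked example with a planar arm}\label{sec:arm}

Consider a planar arm with three unit links and relative joint angles $q_1,q_2,q_3$. Take $G=I$ and $L=\frac12|v|^2$, so that the gain is the ordinary curvature of the geometry's joint-space paths. The postures
\[
q(s)=(-s,\ s,\ \pi-s),\qquad \pi/2\le s<\pi,
\]
all place the hand at $(1,0)$. At $s=\pi/2$ the links form three sides of a square. As $s\to\pi$ the second link folds onto the first.

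\begin{proposition}[Folding the arm]
Let $k\ge3$, and let a bending have gain
\[
\kappa<\frac{\beta^2}{3\sqrt3\,\gamma}\cot\frac\pi k
\]
on these postures. Fix $s_1\in(\pi/2,\pi)$. Repeating any sufficiently small regular $k$-gon with $g_0=(1,0)$, in the appropriate orientation, carries the arm from $q(\pi/2)$ to some $q(s)$ with $s>s_1$.
\end{proposition}
\begin{proof}
Write $q_{23}=q_2+q_3$. The cross product of the rows of $J$ is
\[
w=(\sin q_3,\ -\sin q_3-\sin q_{23},\ \sin q_2+\sin q_{23}).
\]
It satisfies $|w|^2=\det JJ^T$ and $\dv w=0$. Take $\chi=q_2$, so that $N=-w/|w|$ near the postures $q(s)$. At $q(s)$,
\[
w=\sin s\,(1,-1,1),\qquad\curl w=(-2,-\cos s,0).
\]
The cross product of the columns of $\Sigma$ is $\pm N/|w|$. Hence
\[
|\Omega_{12}|=\frac{|w^T\curl w|}{|w|^3}=\frac{2-\cos s}{3\sqrt3\sin^2s}\ge\frac{2}{3\sqrt3}.
\]
Also $\dv N=-N^T\partial_q\log|w|=-\cot s/\sqrt3\ge0$.

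A regular $k$-gon has area $\frac14\rho^2\cot(\pi/k)$ and satisfies $\sum\delta_j\delta_j^T=\frac12\rho^2I$. Since $\Omega_{12}$ has constant sign, one orientation makes $A$ positive for every $s$. By \eqref{eq:balance}, \eqref{eq:best} and \eqref{eq:trace}, the leading term of \eqref{eq:drift} is then at least
\[
\frac{\gamma\rho^2}{2\beta^2}\Big(\frac{\beta^2}{3\sqrt3\,\gamma}\cot\frac\pi k-\kappa\Big)>0.
\]
Near the compact arc $\pi/2\le s\le s_1$, the set $\phi^{-1}(1,0)$ coincides with the line $q(s)$. Each small cycle starting on the arc therefore ends on this line, with $s$ increased by at least $c\rho^2$.
\end{proof}

At the square posture $JJ^T$ has eigenvalues $1$ and $3$, so the stiffer hand mode is critically damped when $\beta^2=12\gamma$. The condition then reads $\kappa<(4/\sqrt3)\cot(\pi/k)$. For a hexagon this is $\kappa<4$.

\section{Conclusions}

With a position-dependent damping matrix, the bending needed to hold a posture set against small cycles of $k$ reaches has an exact threshold. It grows linearly in $k$ unless the outward bracket of the damper's pseudoinverse vanishes on the boundary of the set. Outside that case, a posture geometry can be guaranteed only for cycles of bounded length. With damping proportional to momentum, a suitable irreversible energy gives a guarantee for all cycle lengths at once, and the resulting system is still a geometric fabric.

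\begin{thebibliography}{99}
\bibitem{fabrics} N.~D. Ratliff, K.~Van Wyk, M.~Xie, A.~Li, and M.~A. Rana. Optimization fabrics for behavioral design. arXiv:2010.15676, 2020.
\bibitem{xie} M.~Xie et al. Geometric fabrics for the acceleration-based design of robotic motion. arXiv:2010.14750, 2020.
\bibitem{vanwyk} K.~Van Wyk et al. Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior. arXiv:2109.10443, 2021.
\bibitem{medium} N.~Ratliff and K.~Van Wyk. Fabrics: A foundationally stable medium for encoding prior experience. arXiv:2309.07368, 2023.
\bibitem{klein} C.~A. Klein and C.-H. Huang. Review of pseudoinverse control for use with kinematically redundant manipulators. \emph{IEEE Trans. Syst. Man Cybern.}, 13, 1983.
\bibitem{shamir} T.~Shamir and Y.~Yomdin. Repeatability of redundant manipulators: Mathematical solution of the problem. \emph{IEEE Trans. Autom. Control}, 33, 1988.
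\bibitem{roberts} R.~G. Roberts and A.~A. Maciejewski. Singularities, stable surfaces, and the repeatable behavior of kinematically redundant manipulators. \emph{Int. J. Robot. Res.}, 13(1):70--81, 1994.
\bibitem{deluca97} A.~De Luca and G.~Oriolo. Nonholonomic behavior in redundant robots under kinematic control. \emph{IEEE Trans. Robot. Autom.}, 13, 1997.
\bibitem{deluca98} A.~De Luca, R.~Mattone, and G.~Oriolo. Steering a class of redundant mechanisms through end-effector generalized forces. \emph{IEEE Trans. Robot. Autom.}, 14, 1998.
\bibitem{deluca92} A.~De Luca, L.~Lanari, and G.~Oriolo. Control of redundant robots on cyclic trajectories. In \emph{Proc. IEEE ICRA}, 1992.
\bibitem{kelly} S.~D. Kelly and R.~M. Murray. The geometry and control of dissipative systems. In \emph{Proc. IEEE CDC}, 1996.
\bibitem{arimoto} S.~Arimoto, M.~Sekimoto, H.~Hashiguchi, and R.~Ozawa. Natural resolution of ill-posedness of inverse kinematics for redundant robots: A challenge to Bernstein's degrees-of-freedom problem. \emph{Advanced Robotics}, 19, 2005.
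\bibitem{fan} K.~Fan, O.~Taussky, and J.~Todd. An algebraic proof of the isoperimetric inequality for polygons. \emph{J. Washington Acad. Sci.}, 45, 1955.
\bibitem{bao} D.~Bao, C.~Robles, and Z.~Shen. Zermelo navigation on Riemannian manifolds. \emph{J. Differential Geom.}, 66, 2004.
\bibitem{chan} T.~F. Chan and R.~V. Dubey. A weighted least-norm solution based scheme for avoiding joint limits for redundant joint manipulators. \emph{IEEE Trans. Robot. Autom.}, 11, 1995.
\end{thebibliography}

\appendices
\section{Lemmas on short reaches and polygons}

\begin{lemma}[Local stability of the hand]\label{lem:stable}
Fix a fabric with either damper and a compact subset of $\Q$. There are $c,C,\epsilon_0>0$ with the following property. Let $x\in\R^m$, $e=\phi(q)-x$ and $z=(e,p)$. If $|z(0)|\le\epsilon_0$ and $|g(t)-x|\le\epsilon\le\epsilon_0$ for all $t$, then
\[
|z(t)|\le C\big(\exp(-ct)\,|z(0)|+\epsilon\big)
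\]
for as long as $q$ stays in the compact set. Frozen reaches at points of the set satisfy $|Jy_\delta-\delta|+|p_\delta|\le C\exp(-ct)|\delta|$.
\end{lemma}
\begin{proof}
On the compact set, $K$, $|v|^2$ and $v^TD$ are comparable to $|p|^2$, and $|J^Te|\ge c|e|$. Also $\partial_qK$ and $b$ are $O(|p|^2)$, and $\partial U(\phi-g)=\gamma e+O(\epsilon+|e|^2)$. For small $z$,
\begin{align*}
\tfrac{d}{dt}\big(K+\tfrac\gamma2|e|^2\big)&\le-c|p|^2+C(\epsilon|z|+|z|^3),\\
\tfrac{d}{dt}\big(e^TJp\big)&\le-c|e|^2+C(|p|^2+\epsilon|z|+|z|^3).
\end{align*}
For small fixed $\eta>0$, the function $H=K+\frac\gamma2|e|^2+\eta\,e^TJp$ is comparable to $|z|^2$. It satisfies $\dot H\le-cH+C\epsilon^2$ while $|z|$ is below a fixed radius. Integration gives the bound, and for small $\epsilon_0$ the bound keeps $|z|$ below that radius. For \eqref{eq:frozen} the same computation applies with $e=Jy_\delta-\delta$ and without the error terms.
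\end{proof}

\begin{lemma}[Short reaches]\label{lem:reach}
Let $\bar q$ range over a compact set. Consider a reach from $q'=\bar q+O(\rho)$ to the goal $g=\phi(q')+\delta$, where $|\delta|\le\rho$. The following hold uniformly as $\rho\to0$. Part (a) allows either damper, and (b) and (c) assume matrix damping.
\begin{enumerate}
\item[(a)] $|p|+|\phi(q)-g|=O(\rho\exp(-ct))$. The reach converges and has length $O(\rho)$.
\item[(b)] Its displacement is $\Sigma(\bar q)\delta+O(\rho^2)$, and $y_\delta(\infty)=\Sigma(\bar q)\delta$.
\item[(c)] $\int_0^\infty|v-v_\delta|\,dt=o(\rho)$. For every continuous $f(q,p)$ that is HD2 in $p$,
\[
\int_0^\infty f(q,p)\,dt=\int_0^\infty f(\bar q,p_\delta)\,dt+o(\rho^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{lem:stable} on a compact neighborhood, with $x=g$ and $\epsilon=0$. The length is $O(\rho)$, so the motion never leaves that neighborhood.

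(b) With $J$ and $G$ evaluated at $\bar q$, part (a) gives
\[
\dot p=-\gamma J^T(\phi(q)-g)-\beta G\dot q+O(\rho^2\exp(-ct)).
\]
Integrating from rest to rest shows that the displacement $d$ is within $O(\rho^2)$ of $\range G^{-1}J^T$. Hence $(I-\Sigma J)d=O(\rho^2)$. Also $Jd=\delta+O(\rho^2)$, which proves the first claim. For the frozen reach both relations are exact.

(c) The bounded variables $(q-q')/\rho$ and $p/\rho$ satisfy \eqref{eq:frozen} with step $\delta/\rho$, up to errors $O(\rho)$. The frozen system is Lipschitz. By Gronwall's inequality these variables differ from $y_\delta/\rho$ and $p_\delta/\rho$ by $O(\rho)$ on each fixed interval $[0,t_1]$. Beyond $t_1$, the rescaled integrals are $O(\exp(-ct_1))$ by (a) and Lemma~\ref{lem:stable}. Let $\rho\to0$ and then $t_1\to\infty$.
\end{proof}

\begin{lemma}[Polygons]\label{lem:polygon}
Let $T$ be real symmetric, $\Omega$ real skew, and $k\ge2$. The maximum of $\frac12\sum g_j^T\Omega\delta_j+\sum\delta_j^TT\delta_j$ over $k$-gons of size one is
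\[
\lambda_{\max}\Big(T+\frac{\ii}{4}\cot\frac\pi k\ \Omega\Big).
\]
\end{lemma}
\begin{proof}
Write $\delta_j=\sum_{l=1}^{k-1}d_l\exp(2\pi\ii jl/k)$, so that $k\sum|d_l|^2=1$. For $l\ne0$, the $l$th Fourier coefficient of $g_j$ is $d_l/(1-\exp(-2\pi\ii l/k))$. Note that
\[
\frac1{1-\exp(2\pi\ii l/k)}=\frac12+\frac\ii2\cot\frac{\pi l}k,
\]
and that $d_l^*\Omega d_l$ is purely imaginary. Taking real parts in Parseval's identity shows that the quantity to be maximized equals
\[
k\sum_{l=1}^{k-1}d_l^*\Big(T+\frac\ii4\cot\frac{\pi l}k\ \Omega\Big)d_l.
\]
The function $t\mapsto\lambda_{\max}(T+\ii t\Omega)$ is convex, and it is even by complex conjugation. It is therefore nondecreasing in $|t|$, so $l=1$ gives an upper bound. For $k\ge3$ the bound is attained by taking $d_1$ to be a top eigenvector, $d_{k-1}=\overline{d_1}$, and all other coefficients zero. For $k=2$ take $d_1$ to be a real top eigenvector of $T$.
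\end{proof}

\end{document}
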